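# The Generalized Jacobian of the Eigenvalue Map Is Semidefinite Representable Exactly up to Multiplicity Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Clarke subdifferential of a single eigenvalue of a symmetric matrix is described by a linear matrix inequality. We ask whether the generalized Jacobian of the whole vector of eigenvalues has such a description, if arbitrarily many auxiliary variables are allowed. For real symmetric and for Hermitian matrices, we prove that it has one if and only if no eigenvalue has multiplicity greater than three. Its plenary hull, in contrast, is always a spectrahedron. Even two eigenvalues have a joint Jacobian with no semidefinite representation when they belong to one eigenvalue of multiplicity at least eight. Under a transversality condition, the threshold of three also holds for inverse eigenvalue problems. The same construction answers a question of Oszmaniec, Guerini, Wittek and Acín [Physical Review Letters, Vol. 119, 2017, 190501]: the projectively simulable measurements with four or more outcomes have no semidefinite representation in any dimension above three.

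**Keywords:** Symmetric matrices, eigenvalues, generalized Jacobian, spectrahedral shadows, sums of squares, inverse eigenvalue problems

**AMS subject classifications:** 49J52, 15A18, 90C22, 14P10, 65F18

## 1 Introduction

Nonsmooth Newton methods replace the derivative of a map by an element of a generalized Jacobian. Sun and Sun [18] brought eigenvalue equations into this theory by proving that the map

$$\lambda(X)=(\lambda_1(X),\dots,\lambda_n(X)),\qquad \lambda_1(X)\ge\dots\ge\lambda_n(X),$$

is strongly semismooth on the symmetric matrices. Their estimate holds for every element of the Clarke Jacobian $\partial\lambda(X)$, but their proof needs no description of that set. They also remark that generalized Jacobians of composite maps are hard to compute. This paper studies what kind of set $\partial\lambda(X)$ is.

For scalar functions of the eigenvalues the answer is known. At $X=0$, the Clarke subdifferential of each $\lambda_i$ is $\{V\succeq0 : \operatorname{tr}V=1\}$ [10], and that of the sum of the $m$ largest eigenvalues is $\{0\preceq V\preceq I:\operatorname{tr}V=m\}$ [15]. See Lewis [12] for the general theory. These sets are *spectrahedra*, that is, solution sets of linear matrix inequalities. An affine image of a spectrahedron is called *semidefinite representable*, or a *spectrahedral shadow*. We say *shadow* for short.

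A small example suggests that the vector case is no different. For real $2\times2$ matrices, $\partial\lambda(0)$ consists of the maps $H\mapsto(\operatorname{tr}V_1H,\operatorname{tr}V_2H)$ with

$$V_1=\frac12\begin{bmatrix}1+a&b\\ b&1-a\end{bmatrix},\qquad V_2=I-V_1,\qquad a^2+b^2\le1 .$$

For general $n$ one would therefore guess the description

$$V_i\succeq0,\qquad \operatorname{tr}V_i=1\quad(i=1,\dots,n),\qquad V_1+\dots+V_n=I. \tag{1}$$

We shall see that (1) describes the plenary hull of $\partial\lambda(0)$, so that no test on a single direction $H$ can refute the guess. The guess is nevertheless false for $n\ge4$. Can it be repaired by further matrix inequalities and auxiliary variables? Our main result says that it cannot: $\partial\lambda(X)$ *is a shadow if and only if every eigenvalue of $X$ has multiplicity at most three.*

We have not found this question in the literature on nonsmooth analysis, but closely related sets occur in two other areas. The support function of $\partial\lambda(0)$ is the maximum of a sum of heterogeneous quadratic forms over orthonormal frames, for which semidefinite relaxations are studied in [3, 8]. In the Hermitian case, the elements of $\partial\lambda(0)$ are the mixtures of rank-one projective measurements. The closest earlier work is that of Oszmaniec, Guerini, Wittek and Acín [14]. They showed that (1) describes these mixtures for $n=3$ but not for $n\ge4$, and asked whether mixtures of projective measurements can be characterized by semidefinite programs in every dimension. Later work gave semidefinite necessary conditions [6] and a convergent hierarchy [13]. We answer their question in the negative, starting in the first dimension that they left open.

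The first convex semialgebraic sets that are not shadows were found by Scheiderer [16]. His method has been applied to separable states by Fawzi [7] and to curvature operators by Bettiol, Kummer and Mendes [1], and we use it too. In those applications, a full space of forms of a given degree is available, and it contains a nonnegative form that is not a sum of squares. Here only the functions $\sum_i q_i^TA_iq_i$ are available, and they have no terms coupling different vectors. The new step is to produce suitable quartics as limits of these functions, using the orthogonality constraints to create the coupling.

Section 2 expresses generalized Jacobians through convex hulls of flag manifolds. Section 3 gives the obstruction and the quartics to which it is applied. The main theorem is proved in Section 4, together with results for subsets and sums of eigenvalues. Section 5 treats inverse eigenvalue problems and the two related problems above. Section 6 lists what remains open.

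We use the following notation.

- $\mathbb F$ is $\mathbb R$ or $\mathbb C$. A statement that does not name the field holds for both.
- $\mathcal S^n$ is the space of self-adjoint $n\times n$ matrices over $\mathbb F$, with $\langle X,Y\rangle=\operatorname{tr}XY$. A star denotes the conjugate transpose, and $e_i$ is a coordinate vector.
- A linear map $V:\mathcal S^n\to\mathbb R^r$ is identified with the tuple $(V_1,\dots,V_r)$ for which $(VH)_i=\langle V_i,H\rangle$.
- A real polynomial is *SOS* if it is a sum of squares of real polynomials.

## 2 Some Preliminaries on Generalized Jacobians of Eigenvalues

### 2.1 Flag Hulls

Shadows are preserved by affine images, finite products, and intersections with affine subspaces. In particular, a product of nonempty sets is a shadow if and only if every factor is one.

A *resolution* of $\mathbb F^n$ is a tuple $(P_1,\dots,P_k)$ of orthogonal projectors, possibly zero, with sum $I$. Their ranges are then mutually orthogonal. A *pattern* is a tuple $\nu=(n_1,\dots,n_k)$ of positive integers, whose order will not matter. With $n=n_1+\dots+n_k$, put

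$$\mathcal C(\nu)=\operatorname{conv}\{\text{resolutions of }\mathbb F^n\text{ with }\operatorname{rank}P_i=n_i\},$$

$$\mathcal P(\nu)=\Big\{(V_1,\dots,V_k):V_i\succeq0,\ \operatorname{tr}V_i=n_i,\ \sum_i V_i=I\Big\}.$$

We write $\mathcal C_{\mathbb R}(\nu)$ to specify the real field. Following [14], $\mathrm{SP}(n,k)$ denotes the convex hull of all resolutions of $\mathbb C^n$ with $k$ terms, of whatever ranks.

**Lemma 2.1** *Let the pattern $\nu'$ arise from $\nu$ by decreasing some entries and deleting those that become zero. If $\mathcal C(\nu)$ is a shadow, so is $\mathcal C(\nu')$.*

**Proof.** It suffices to decrease one entry $n_i$ by one. Fix a unit vector $e$. Since $e^*V_ie\le1$ on $\mathcal C(\nu)$, the section $e^*V_ie=1$ is the convex hull of the resolutions of pattern $\nu$ with $P_ie=e$. Restriction to $e^\perp$ identifies this section with $\mathcal C(\nu')$. □

The next lemma is known: see [15] for $k=2$, and [14, Lemma 3] for the complex pattern $(1,1,1)$.

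**Lemma 2.2** *If $k\le2$ or $\nu=(1,1,1)$, then $\mathcal C(\nu)=\mathcal P(\nu)$.*

**Proof.** The inclusion $\mathcal C(\nu)\subseteq\mathcal P(\nu)$ and the case $k=1$ are clear. For $k=2$, diagonalize $V_1$. Its diagonal lies in $[0,1]^n$ and has sum $n_1$, so it is a convex combination of $0$–$1$ vectors with $n_1$ ones.

Let $V$ be an extreme point of $\mathcal P(1,1,1)$. The equality constraints have rank at most $\dim\mathcal S^3+2$, which is $8$ over $\mathbb R$ and $11$ over $\mathbb C$. If every $V_i$ had rank at least two, the perturbations supported on the ranges of the $V_i$ would form a space of dimension at least $9$, respectively $12$. This would contradict extremality. Hence some $V_i$ equals $qq^*$ for a unit vector $q$. The other two annihilate $q$, and the case $k=2$ applies on $q^\perp$. □

### 2.2 The Clarke Jacobian

For a locally Lipschitz map $G$, the set $\partial G(X)$ is the convex hull of all limits of derivatives $G'(Y)$ as $Y\to X$ [5]. It does not change if $Y$ is required to avoid a given set of measure zero [20].

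Let $\mathcal J=(J_1,\dots,J_r)$ be a family of disjoint subsets of $\{1,\dots,n\}$, let $J_0$ be the set of remaining indices, and define

$$\lambda_{\mathcal J}(X)=\Big(\sum_{i\in J_1}\lambda_i(X),\dots,\sum_{i\in J_r}\lambda_i(X)\Big).$$

Taking all $n$ singletons gives $\lambda$ itself.

Let $\mu_1,\dots,\mu_l$ be the distinct eigenvalues of $X$. Put $I_t=\{i:\lambda_i(X)=\mu_t\}$ and $m_t=|I_t|$, and let the columns of $U_t$ be an orthonormal basis of the eigenspace of $\mu_t$. The nonzero numbers among $|I_t\cap J_0|,\dots,|I_t\cap J_r|$ form a pattern $\nu_t$.

**Proposition 2.3** *The set $\partial\lambda_{\mathcal J}(X)$ is affinely isomorphic to $\mathcal C(\nu_1)\times\dots\times\mathcal C(\nu_l)$.*

**Proof.** Almost every $Y$ has distinct eigenvalues, and then $\lambda_i'(Y)=q_iq_i^*$ for a unit eigenvector $q_i$. Any limit of such ordered eigenbases as $Y\to X$ is an ordered eigenbasis $Q$ of $X$. Every such $Q$ occurs, as $Y=X+\varepsilon Q\operatorname{diag}(n,\dots,1)Q^*$ shows. The limits of the derivatives are therefore the tuples

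$$V_a=\sum_{t=1}^l U_tP_{t,a}U_t^*,\qquad a=1,\dots,r, \tag{2}$$

where, independently for each $t$, $(P_{t,0},\dots,P_{t,r})$ is a resolution of $\mathbb F^{m_t}$ with ranks $|I_t\cap J_a|$. The linear map (2) has the affine left inverse $P_{t,a}=U_t^*V_aU_t$, $P_{t,0}=I-\sum_{a\ge1}P_{t,a}$. Taking convex hulls proves the claim. □

### 2.3 The Plenary Hull

The *plenary hull* of a set $\mathcal V$ of linear maps is $\{V: VH\in\mathcal VH\text{ for all }H\}$; see [11, 19]. Semismoothness estimates involve only the vectors $VH$, so they do not distinguish a Jacobian from its plenary hull.

**Proposition 2.4** *The plenary hull of $\partial\lambda(X)$ is the spectrahedron of all $V$ such that, for each $t$,*

$$V_i=U_tW_iU_t^*\quad(i\in I_t),\qquad (W_i)_{i\in I_t}\in\mathcal P(1,\dots,1). \tag{3}$$

**Proof.** Let $V$ satisfy (3) and fix $H$. Let $(h_j)$ be an ordered orthonormal eigenbasis of $H_t=U_t^*HU_t$. The $I_t$-block of $VH$ is $D\lambda(H_t)$, where $D_{ij}=h_j^*W_ih_j$ is doubly stochastic. By Birkhoff's theorem, this block is a convex combination of permutations of $\lambda(H_t)$. Each permutation is obtained in (2) from a suitable ordering of the projectors $h_jh_j^*$. Thus $VH\in\partial\lambda(X)H$.

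Conversely, by (2), every $V\in\partial\lambda(X)$ has these properties:

- $(VH)_i\ge0$ whenever $i\in I_t$ and $H_t\succeq0$;
- $\sum_{i\in I_t}(VH)_i=\operatorname{tr}H_t$;
- $VI=(1,\dots,1)$.

They pass to the plenary hull. The first, applied to $\pm H$ with $H_t=0$, gives $V_i=U_tW_iU_t^*$, and then it gives $W_i\succeq0$. The other two give $\sum_{i\in I_t}W_i=I$ and $\operatorname{tr}W_i=1$. □

## 3 A Local Obstruction to Semidefinite Representations

Let $\mathcal K$ be a convex set, $\mathcal M$ a nonempty semialgebraic analytic submanifold of a Euclidean space, and $\phi:\mathcal M\to\mathcal K$ a semialgebraic map.

**Definition 3.1** *A point $m\in\mathcal M$ is* obstructed *if there are an analytic germ $\gamma:(\mathbb R^d,0)\to(\mathcal M,m)$ and affine functions $f_\varepsilon$, nonnegative on $\mathcal K$ for all small $\varepsilon>0$, such that*

$$f_\varepsilon(\phi(\gamma(\varepsilon x)))\to p(x)\qquad(\varepsilon\to0)$$

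*uniformly for $\|x\|\le1$, where $p$ is a polynomial that is not SOS.*

The following lemma is a form of Scheiderer's obstruction [16]; see also [7]. The first step of its proof is the factorization argument of [9].

**Lemma 3.2** *If every point of $\mathcal M$ is obstructed, then $\mathcal K$ is not a shadow.*

**Proof.** Suppose that $\mathcal K=\pi(\{Z\in\mathcal L:Z\succeq0\})$, where $\mathcal L$ is an affine space of real symmetric matrices and $\pi$ is affine. By restricting to the range of a feasible matrix of maximal rank, we may assume that $\mathcal L$ contains a positive definite matrix. If an affine function $f$ is nonnegative on $\mathcal K$, semidefinite duality then gives $a\ge0$ and $W\succeq0$ with $f(\pi(Z))=a+\langle W,Z\rangle$ on $\mathcal L$.

By semialgebraic choice, there is a semialgebraic map $m\mapsto Z(m)\in\mathcal L$ with $Z(m)\succeq0$ and $\pi(Z(m))=\phi(m)$. The map $R(m)=Z(m)^{1/2}$ is semialgebraic, does not depend on $f$, and satisfies

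$$f(\phi(m))=a+\|W^{1/2}R(m)\|_F^2 . \tag{4}$$

A semialgebraic map on $\mathcal M$ is analytic on a dense open subset [2]. Choose a point in that subset for $R$, and take $\gamma$, $f_\varepsilon$ and $p$ from Definition 3.1.

The constant $1$ and the entries of $R\circ\gamma$ span a finite-dimensional space of analytic germs. Choose a basis $g_1,\dots,g_N$ adapted to its filtration by the order of vanishing at $0$. Then the lowest homogeneous parts $h_i$ of the $g_i$ are linearly independent. With $d_i=\deg h_i$, the vector $g_\varepsilon(x)=(\varepsilon^{-d_i}g_i(\varepsilon x))_i$ tends to $h=(h_i)_i$ uniformly on the unit ball. By (4),

$$f_\varepsilon(\phi(\gamma(\varepsilon x)))=g_\varepsilon(x)^TW_\varepsilon g_\varepsilon(x)\quad\text{for some }W_\varepsilon\succeq0 .$$

Integrate over the unit ball. The left side stays bounded, and $\int g_\varepsilon g_\varepsilon^T\to\int hh^T\succ0$. Hence $W_\varepsilon$ is bounded. For a limit point $W_0\succeq0$ we get $p=h^TW_0h$. So $p$ is SOS, a contradiction. □

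The last step, applied to a fixed vector of monomials, also proves the familiar fact that the SOS polynomials of bounded degree in $d$ variables form a closed cone.

We need two kinds of quartics that are not SOS. The first is in the spirit of the examples of Choi and Lam [4].

**Lemma 3.3** *Let $\Gamma$ be a graph on $\{1,\dots,d\}$ with no cycle of length four, and let*

$$p(x)=\sum_{\{i,j\}\in\Gamma}w_{ij}(x_ix_j-s_{ij})^2+x^TCx-c$$

*have real coefficients. If some real $Y\succeq0$ satisfies $Y_{ij}=s_{ij}$ on all edges and $\langle C,Y\rangle<c$, then $p$ is not SOS.*

**Proof.** For an edge $e=\{i,j\}$ write $m_e=x_ix_j$ and $s_e=s_{ij}$. Suppose that $p$ is a sum of squares $h^2$. Each $h$ has degree at most two. The quartic part of $p$ vanishes on every coordinate axis and on the coordinate plane of every nonedge. So does the quadratic part of each $h$. Therefore $h=a+b^Tx+\sum_e c_em_e$.

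Since $\Gamma$ has no four-cycle, a monomial $m_em_{e'}$ determines the unordered pair of edges. We may thus define a linear functional $L$ by

$$L(1)=1,\qquad L(x_ix_j)=Y_{ij}\quad(1\le i,j\le d),\qquad L(m_em_{e'})=s_es_{e'},$$

and $L=0$ on all other monomials. Then $L(h^2)=(a+\sum_e c_es_e)^2+b^TYb\ge0$, whereas $L(p)=\langle C,Y\rangle-c<0$. □

**Lemma 3.4** *There is a strictly positive polynomial on $\mathbb R^6$ that is not SOS and has the form*

$$p(x)=\Theta(x)^2+2x_1q(x)+\ell(x). \tag{5}$$

*Here $\Theta$ is a positive definite quadratic form with $\Theta(x)\ge x_1^2$, $q$ is a quadratic form, and $\deg\ell\le2$.*

**Proof.** We use two different representations of one polynomial as a sum of two squares:

$$\omega(t)=(t^2+1)(t^2+4)=(t^2+2)^2+t^2=|h(t)|^2,\qquad h(t)=t^2-2+3\mathrm it .$$

For real $t,y,z_1,z_2$, put $z=z_1+\mathrm iz_2$, $\rho=y^2+|z|^2$, and

$$G=\rho^2-2(t^2+2)y^2-2\operatorname{Re}\big(\overline{h(t)}z^2\big)+\omega(t).$$

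Then $G\ge(\rho-\sqrt\omega)^2\ge0$.

Suppose that $G$ is SOS. Let $g^2$ be one of the squares, and write $g|_{y=z=0}=a_0+a_1t+a_2t^2$. On $z=0$ we have $G=(y^2-t^2-2)^2+t^2$. This vanishes at $(t,y)=(0,\pm\sqrt2)$, and its quartic part vanishes at $(1,\pm1)$. If $\kappa$ is the coefficient of $y^2$ in $g$, it follows that $a_0+2\kappa=a_2+\kappa=0$. Hence $a_0=2a_2$.

On $y=0$ we have $G=|z^2-h(t)|^2$. Averaging $g$ over the two solutions of $z^2=h(t)$ gives, for some constants $\kappa_i$ and all real $t$,

$$a_0+a_1t+a_2t^2+\kappa_1(t^2-2)+\kappa_2t+\kappa_3\sqrt{\omega(t)}=0 .$$

Since $\sqrt\omega$ is not a polynomial, $\kappa_3=0$, and therefore $a_0=-2a_2$. Thus $a_0=0$ for every square, contradicting $G(0)=4$.

Now let $x=(t,y,z_1,z_2,u_1,u_2)$ and

$$p_0=G+(u_1-2tz_1)^2+(u_2-2ty)^2 .$$

This polynomial is nonnegative. It is not SOS, because substituting $u_1=2tz_1$ and $u_2=2ty$ returns $G$. Its quartic part is $(t^2+\rho)^2$, and its cubic part is $-4t(3z_1z_2+u_1z_1+u_2y)$. For $\delta>0$ put

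$$\Theta=t^2+\rho+\delta(u_1^2+u_2^2),\qquad p=p_0+\Theta^2-(t^2+\rho)^2+\delta .$$

Then $p\ge\delta$, and $p$ has the form (5). Since the SOS cone is closed, $p$ is not SOS for small $\delta$. □

## 4 Semidefinite Representability of the Generalized Jacobian

We first show how the quartics of Lemma 3.3 arise from flags. If two orthonormal vectors near $e_i$ and $e_j$ both tilt by order $\varepsilon$ towards $e_0$, orthogonality forces a correction of order $\varepsilon^2$ that is proportional to the product of the tilts. A quadratic penalty on the correction is then quartic in the tilts.

Partition $\{1,\dots,d\}$ into nonempty blocks $B_1,\dots,B_k$, and put $B_0=\{0\}$. Call a pair $\{i,j\}\subseteq\{1,\dots,d\}$ an *edge* if $i$ and $j$ lie in different blocks. Given numbers $a_i>0$, real numbers $s_{ij}=s_{ji}$, and a real symmetric matrix $C\succ0$, define

$$E(x)=\sum_{\text{edges }\{i,j\}}\frac{|\bar x_ix_j-s_{ij}|^2}{a_i+a_j}+x^*Cx,\qquad x\in\mathbb C^d. \tag{6}$$

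**Lemma 4.1** *Suppose that $E>c>0$ on $\mathbb C^d$, and that the restriction of $E-c$ to $\mathbb R^d$ is not SOS. Let $\nu=(1,|B_1|,\dots,|B_k|)$. Then no shadow $\mathcal K$ satisfies*

$$\mathcal C_{\mathbb R}(\nu)\subseteq\mathcal K\subseteq\mathrm{SP}(d+1,k+1).$$

**Proof.** For $b\ge1$ and $i\in\{1,\dots,d\}\setminus B_b$, put

$$v_{bi}=\varepsilon^{-2}e_i+\sum_{j\in B_b}s_{ij}e_j .$$

Define an affine function of $V=(V_0,\dots,V_k)$ by

$$f_\varepsilon(V)=\sum_{b,i}\frac{v_{bi}^*V_bv_{bi}}{4a_i}+\frac{\langle\operatorname{diag}(0,C),V_0\rangle}{2\varepsilon^2}+c\sum_{b=0}^k\sum_{j\in B_b}(1-e_j^*V_be_j)-c. \tag{7}$$

*Step 1: $f_\varepsilon\ge0$ on $\mathrm{SP}(d+1,k+1)$ for small $\varepsilon$.* Otherwise there are complex resolutions $P$ with $f_\varepsilon(P)<0$ along a sequence $\varepsilon\to0$. The first three terms of (7) are sums of nonnegative quantities, so each of them is less than $c$.

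The third term gives $\operatorname{rank}P_b\ge\sum_{j\in B_b}e_j^*P_be_j>|B_b|-1$. Since the ranks sum to $d+1$, we have $\operatorname{rank}P_b=|B_b|$ for all $b$. Write $P_0=ww^*$ with $w_0\ge0$. The second term gives $w_j=O(\varepsilon)$ for $j\ge1$, so $1-w_0^2=O(\varepsilon^2)$. The first gives $\|P_bv_{bi}\|=O(1)$. Consequently, for $b\ge1$,

$$\|P_be_0\|=O(\varepsilon),\qquad \|P_be_i\|=O(\varepsilon^2)\quad(i\ge1,\ i\notin B_b). \tag{8}$$

For $j\in B_b$ with $b\ge1$, let $u_j=P_be_j$. Since $\operatorname{tr}P_b=|B_b|$,

$$\sum_{j\in B_b}\|u_j-e_j\|^2=\sum_{i\notin B_b}\|P_be_i\|^2=O(\varepsilon^2).$$

By (8), $(u_j)_i=O(\varepsilon^2)$ whenever $\{i,j\}$ is an edge. From $\sum_b e_0^*P_be_j=0$ and (8), we also get $(u_j)_0=-w_0\bar w_j+O(\varepsilon^3)$. Pass to a subsequence along which

$$-\frac{\bar w_j}{\sqrt2\,\varepsilon}\to x_j\quad(j\ge1),\qquad \frac{(u_j)_i}{\varepsilon^2}\to y_{ij}\quad(\{i,j\}\text{ an edge}).$$

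For an edge we have $u_i^*u_j=0$. A coordinate other than $0,i,j$ contributes $O(\varepsilon^3)$ to this inner product, since it lies outside at least one of the two blocks. Dividing by $\varepsilon^2$ and passing to the limit, we obtain

$$y_{ij}+\bar y_{ji}=-2\bar x_ix_j . \tag{9}$$

Next,

$$v_{bi}^*P_bv_{bi}=\|P_bv_{bi}\|^2\ge\sum_{j\in B_b}|v_{bi}^*u_j|^2\to\sum_{j\in B_b}|y_{ij}+s_{ij}|^2 .$$

By the Cauchy–Schwarz inequality and (9), the two contributions of an edge satisfy

$$\frac{|y_{ij}+s_{ij}|^2}{4a_i}+\frac{|y_{ji}+s_{ij}|^2}{4a_j}\ge\frac{|\bar x_ix_j-s_{ij}|^2}{a_i+a_j}.$$

The second term of (7) tends to $x^*Cx$. Hence $E(x)\le c$, contrary to the hypothesis.

*Step 2: the limit polynomial.* Let $\mathcal M$ be the real orthogonal group of order $d+1$, and put $\phi(Q)_b=\sum_{j\in B_b}Qe_je_j^TQ^T$. For $(x,z)\in\mathbb R^d\times\mathbb R$, regard $x$ as a vector in $e_0^\perp$ and define two skew-symmetric matrices by

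$$K=\sqrt2\,(e_0x^T-xe_0^T),\qquad Z_{ij}=\frac{a_i-a_j}{a_i+a_j}(s_{ij}z^2-x_ix_j)\ \text{ on edges},$$

with all other entries of $Z$ equal to zero. Let $\gamma(x,z)=\exp(K+Z)$. Then

$$Q:=\gamma(\varepsilon x,\varepsilon z)=I+\varepsilon K+\varepsilon^2(Z+K^2/2)+O(\varepsilon^3).$$

For $j\in B_b$, this gives $v_{bi}^TQe_j\to Z_{ij}-x_ix_j+s_{ij}$. The second term of (7) tends to $x^TCx$ and the third tends to zero. Thus $f_\varepsilon(\phi(Q))$ converges locally uniformly to a polynomial $p(x,z)$.

At $z=1$ we have

$$Z_{ij}-x_ix_j+s_{ij}=\frac{2a_i}{a_i+a_j}(s_{ij}-x_ix_j),$$

so $p(x,1)=E(x)-c$. Therefore $p$ is not SOS, and the identity matrix is obstructed.

At any other $Q_0\in\mathcal M$, use the germ $Q_0\gamma$ and the functions $V\mapsto f_\varepsilon((Q_0^TV_bQ_0)_b)$. These are again nonnegative on $\mathrm{SP}(d+1,k+1)$, and hence on $\mathcal K$. Lemma 3.2 now applies. □

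**Proposition 4.2** *No shadow lies between $\mathcal C_{\mathbb R}(1,1,1,1)$ and $\mathrm{SP}(4,4)$, and none lies between $\mathcal C_{\mathbb R}(1,2,2)$ and $\mathrm{SP}(5,3)$. In particular, $\mathcal C(1,1,1,1)$ and $\mathcal C(1,2,2)$ are not shadows over either field.*

**Proof.** We apply Lemma 4.1 with $c=1/4$. Note that

$$|\zeta-1|\le\tfrac12\quad\Longrightarrow\quad \tfrac12\le|\zeta|\le\tfrac32\ \text{ and }\ |\arg\zeta|\le\tfrac\pi6. \tag{10}$$

(a) Take the blocks $\{1\},\{2\},\{3\}$, with $a_i=1/2$, $s_{ij}=-1$ and $C=I/25$. If $E(x)\le1/4$, then (10) applies to $-\bar x_1x_2$, $-\bar x_2x_3$ and $-\bar x_3x_1$. Their product would be nonzero with nonnegative real part, but it equals $-|x_1x_2x_3|^2$. Hence $E>1/4$.

The $3\times3$ matrix $Y$ with diagonal entries $2$ and all other entries $-1$ is positive semidefinite, and $\langle C,Y\rangle=6/25<1/4$. By Lemma 3.3 for the triangle, $E-1/4$ is not SOS.

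(b) Take the blocks $\{1,3\},\{2,4\}$. For $0<\eta\le1$, let

$$a_1=a_2=\eta^2/2,\quad a_3=a_4=1/2,\qquad s_{12}=\eta,\quad s_{23}=s_{34}=1,\quad s_{14}=0 .$$

In the variables $\xi=(x_1/\eta,x_2,x_3,x_4)$, define $C$ by $x^*Cx=|\xi_1+\xi_4|^2+\eta\|\xi\|^2$. With $\zeta_j=\bar\xi_j\xi_{j+1}$,

$$E=|\zeta_1-1|^2+\frac{2|\zeta_2-1|^2+2\eta^2|\xi_1\xi_4|^2}{1+\eta^2}+|\zeta_3-1|^2+|\xi_1+\xi_4|^2+\eta\|\xi\|^2 .$$

If $E\le1/4$, then (10) applies to $\zeta_1,\zeta_2,\zeta_3$. Hence $\bar\xi_1\xi_4=\zeta_1\zeta_3/\bar\zeta_2$ has nonnegative real part and modulus at least $1/6$. This gives $|\xi_1+\xi_4|^2\ge2|\xi_1\xi_4|\ge1/3$, a contradiction. So $E>1/4$.

As $\eta\to0$, the real polynomial $E-1/4$ in the variables $\xi$ tends to

$$(\xi_1\xi_2-1)^2+2(\xi_2\xi_3-1)^2+(\xi_3\xi_4-1)^2+(\xi_1+\xi_4)^2-\tfrac14 .$$

The Gram matrix $Y$ of the vectors $(1,0),(1,1),(-1,2),(-1,0)$ satisfies $Y_{12}=Y_{23}=Y_{34}=1$ and $Y_{11}+2Y_{14}+Y_{44}=0$. By Lemma 3.3 for the path, the limit is not SOS. Since the SOS cone is closed, neither is $E-1/4$ for small $\eta$. □

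For the patterns $(1,1,m)$ we use a different construction, based on Lemma 3.4.

**Proposition 4.3** *$\mathcal C(1,1,6)$ is not a shadow.*

**Proof.** *Step 1: passage to a face.* Fix a unit vector $e\in\mathbb F^8$. The section $e^*V_3e=0$ of $\mathcal C(1,1,6)$ is the convex hull of the resolutions $(uu^*,vv^*,P_3)$ with $e\in\operatorname{span}(u,v)$. After adjusting the phases of $u$ and $v$, these are exactly the pairs

$$u=\beta e+\alpha w,\qquad v=\alpha e-\beta w,$$

where $\alpha,\beta\ge0$, $\alpha^2+\beta^2=1$, and $w$ is a unit vector in $e^\perp\cong\mathbb F^7$. Taking blocks of $V_1$ and $V_2$ maps the section linearly onto

$$\mathcal K=\operatorname{conv}\{(\alpha^2ww^*,\ \beta^2ww^*,\ \alpha\beta w)\}.$$

It suffices to prove that $\mathcal K$ is not a shadow. Let $\mathcal M$ consist of the pairs $(\tau,w)$ with $\tau>0$ and $w$ a real unit vector, and put

$$\phi(\tau,w)=\frac{(\tau^2ww^T,\ ww^T,\ \tau w)}{1+\tau^2}.$$

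Index the coordinates of $\mathbb F^7$ by $0,\dots,6$. By orthogonal symmetry, we only need to show that every point $(\tau_0,e_0)$ is obstructed.

*Step 2: nonnegative functions.* Take $p,\Theta,q,\ell$ from Lemma 3.4 and define three polynomials of degree at most two on $\mathbb R^6$:

$$g=1+2\Theta-x_1^2,\qquad a_\varepsilon=1+x_1+\Theta-\varepsilon q+\varepsilon^4\ell(x/\varepsilon),\qquad b_\varepsilon=1-x_1+\Theta+\varepsilon q .$$

Multiplying out gives

$$\varepsilon^{-4}(a_\varepsilon b_\varepsilon-g)(\varepsilon x)=\Theta^2+2x_1q-\varepsilon^2q^2+\ell(x)\,b_\varepsilon(\varepsilon x). \tag{11}$$

The right side has degree at most four and tends to $p$ coefficientwise. Since $p>0$ and $\Theta$ is positive definite, $p$ is bounded below by a positive multiple of $1+\|x\|^4$. Hence $a_\varepsilon b_\varepsilon\ge g$ on all of $\mathbb R^6$ for small $\varepsilon$.

Choose an invertible $T$ with $\|Tx\|^2=2\Theta(x)-x_1^2$, and put $\hat x=(1,Tx)$, so that $\|\hat x\|^2=g(x)$. Write $a_\varepsilon=\hat x^TA_\varepsilon\hat x$ and $b_\varepsilon=\hat x^TB_\varepsilon\hat x$ with real symmetric matrices. These are positive definite for small $\varepsilon$, because the limiting forms $x_0^2\pm x_0x_1+\Theta(x)$ are. By homogeneity and continuity,

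$$(w^TA_\varepsilon w)(w^TB_\varepsilon w)\ge w_0^2\|w\|^2\qquad(w\in\mathbb R^7). \tag{12}$$

Define

$$f_\varepsilon(Y_1,Y_2,y)=\frac{1+\tau_0^2}{\tau_0\,\varepsilon^4}\Big(\tau_0^{-1}\langle A_\varepsilon,Y_1\rangle+\tau_0\langle B_\varepsilon,Y_2\rangle-2\operatorname{Re}y_0\Big).$$

By (12) and the arithmetic–geometric mean inequality, $f_\varepsilon\ge0$ at the generators of $\mathcal K$ with real $w$.

For complex $w$ and fixed $\alpha,\beta$, the value has the form $w^*Sw-2\operatorname{Re}(r^Tw)$ with $S$ and $r$ real. In a real orthonormal eigenbasis of $S$, replace each coordinate $w_i$ by $\pm|w_i|$, using the sign of $r_i$. This produces a real unit vector and does not increase the value. Hence $f_\varepsilon\ge0$ on $\mathcal K$ over either field.

*Step 3: the limit polynomial.* Put

$$\sigma=\frac{\sqrt g}{1+x_1+\Theta},\qquad \gamma(x)=\big(\tau_0\sigma(x),\ \hat x/\sqrt{g(x)}\big).$$

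This germ is analytic and $\gamma(0)=(\tau_0,e_0)$. Substitution gives

$$f_\varepsilon\circ\phi\circ\gamma=\frac{1+\tau_0^2}{1+\tau_0^2\sigma^2}\cdot\frac{(\sigma a_\varepsilon-\sqrt g)^2+a_\varepsilon b_\varepsilon-g}{\varepsilon^4\,g\,a_\varepsilon}.$$

At the point $\varepsilon x$, the quantities $\sigma$, $g$ and $a_\varepsilon$ tend to $1$, and $\sigma a_\varepsilon-\sqrt g=O(\varepsilon^3)$, uniformly for $\|x\|\le1$. By (11), the limit is $p(x)$, which is not SOS. Lemma 3.2 completes the proof. □

These results decide all but four patterns.

**Theorem 4.4** *Let $\nu$ be a pattern other than $(1,1,2)$, $(1,1,3)$, $(1,1,4)$ and $(1,1,5)$, up to order. Then $\mathcal C(\nu)$ is a shadow if and only if $\nu$ has at most two entries or $\nu=(1,1,1)$.*

**Proof.** Sufficiency is Lemma 2.2. Any other pattern under consideration can be decreased to $(1,1,1,1)$, $(1,2,2)$ or $(1,1,6)$. Apply Lemma 2.1 and Propositions 4.2 and 4.3. □

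The four exceptions do not occur for the full eigenvalue map, so our main theorem has none.

**Theorem 4.5** *For a real symmetric or complex Hermitian matrix $X$, the following statements are equivalent:*

(a) *every eigenvalue of $X$ has multiplicity at most three;*

(b) *$\partial\lambda(X)$ equals its plenary hull, and is thus given by (3);*

(c) *$\partial\lambda(X)$ is a spectrahedron;*

(d) *$\partial\lambda(X)$ is a spectrahedral shadow.*

**Proof.** Here $\nu_t$ consists of $m_t$ ones. Formula (2), Lemma 2.2 and Proposition 2.4 show that (a) implies (b). Clearly (b) implies (c), and (c) implies (d). If (d) holds, then every $\mathcal C(\nu_t)$ is a shadow by Proposition 2.3, so $m_t\le3$ by Theorem 4.4. □

**Corollary 4.6** *Let $G=(\lambda_i)_{i\in J}$ for a nonempty index set $J$, and put $r_t=|J\cap I_t|$. Then $\partial G(X)$ is a spectrahedron if each $t$ satisfies $r_t\le1$ or $m_t\le3$. It is not a shadow if some $t$ satisfies $r_t\ge3$ and $m_t\ge4$, or $r_t=2$ and $m_t\ge8$.*

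**Proof.** The pattern $\nu_t$ consists of $r_t$ ones and, when it is positive, the entry $m_t-r_t$. Apply Proposition 2.3, Lemma 2.2 and Theorem 4.4. □

Convexity of the components does not help. Both components of $(\lambda_1,\ \lambda_1+\lambda_2+\lambda_3)$ are convex on $\mathcal S^5$, and both have spectrahedral subdifferentials. Their joint Jacobian at $0$ is nevertheless affinely isomorphic to $\mathcal C(1,2,2)$, which is not a shadow.

## 5 Inverse Eigenvalue Problems and Other Applications

### 5.1 Inverse Eigenvalue Problems

Let $\mathbb F=\mathbb R$ and let $A:\mathbb R^n\to\mathcal S^n$ be continuously differentiable. The inverse eigenvalue problem with target $\lambda^*$ is the equation

$$F(c):=\lambda(A(c))-\lambda^*=0 .$$

The Newton method of [18] draws its matrices from the set $\partial_QF(c)$. This set consists of the matrices with entries $q_i^T(\partial A(c)/\partial c_j)q_i$, where $(q_i)$ is an ordered orthonormal eigenbasis of $A(c)$.

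We use the notation of Section 2.2 for $X=A(c)$. Call $A$ *transversal at $c$* if the linear map

$$\mathbb R^n\to\prod_{t:\,m_t\ge2}\mathcal S^{m_t},\qquad h\mapsto\big(U_t^T(A'(c)h)U_t\big)_t \tag{13}$$

is onto. Conditions of this type, and the local reduction in the next proof, are standard in eigenvalue optimization [17].

**Theorem 5.1** *If $A$ is transversal at $c$, then $\partial F(c)=\operatorname{conv}\partial_QF(c)$. This set is a shadow if and only if every eigenvalue of $A(c)$ has multiplicity at most three.*

**Proof.** For $c'$ near $c$, let $\Pi_t(c')$ be the spectral projector of $A(c')$ for the eigenvalues near $\mu_t$. Put

$$U_t(c')=\Pi_t(c')U_t\big(U_t^T\Pi_t(c')U_t\big)^{-1/2},\qquad R_t(c')=U_t(c')^TA(c')U_t(c').$$

These maps are continuously differentiable, and the eigenvalues of $R_t(c')$ are the $\lambda_i(A(c'))$ with $i\in I_t$. Since $A(c)U_t=\mu_tU_t$ and $U_t(c')^TU_t(c')=I$, the derivative at $c$ of $R=(R_t)_{m_t\ge2}$ is (13). Thus $R$ is a submersion near $c$.

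It follows that $A(c')$ has distinct eigenvalues for almost all $c'$ near $c$. Every limit of $F'(c')$ along such points belongs to $\partial_QF(c)$. Conversely, given orthogonal matrices $Q_t$, a local section of $R$ provides points $c_\varepsilon\to c$ with

$$R_t(c_\varepsilon)=\mu_tI+\varepsilon Q_t\operatorname{diag}(m_t,\dots,1)Q_t^T\qquad(m_t\ge2).$$

The corresponding eigenvectors $U_t(c_\varepsilon)Q_t$ tend to $U_tQ_t$. So every element of $\partial_QF(c)$ is such a limit, and

$$\partial F(c)=\operatorname{conv}\partial_QF(c)=\partial\lambda(X)A'(c).$$

The rows belonging to simple eigenvalues are constant on $\partial\lambda(X)$. By (2) and the surjectivity of (13), the other rows of $V$ are determined by $VA'(c)$. Hence $\partial F(c)$ is affinely isomorphic to $\partial\lambda(X)$, and Theorem 4.5 applies. □

For example, let $n\ge10$, and let $A_0$ have one fourfold eigenvalue and no other multiple eigenvalue. For an open dense set of tuples $(A_1,\dots,A_n)$, the family $A(c)=A_0+\sum_jc_jA_j$ is transversal at $0$. For all these problems, $\partial F(0)$ has no semidefinite representation.

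### 5.2 Quadratic Forms on Orthonormal Frames

Consider the problem studied in [8]:

$$\max\Big\{\sum_{i=1}^r q_i^*A_iq_i:\ q_1,\dots,q_r\in\mathbb F^n\text{ orthonormal}\Big\}. \tag{14}$$

By a *semidefinite relaxation* we mean the maximization of $\sum_i\langle A_i,V_i\rangle$ over a shadow $\mathcal K$ that does not depend on the $A_i$ and contains all feasible tuples $(q_iq_i^*)_i$.

**Theorem 5.2** *Suppose that $n\ge4$ and $3\le r\le n$, or that $n\ge8$ and $r=2$. Then every semidefinite relaxation of (14), of any size, has a positive gap for some $A_1,\dots,A_r$.*

**Proof.** By (2), the convex hull of the feasible tuples is the compact set $\partial(\lambda_1,\dots,\lambda_r)(0)$. A relaxation with no gap would contain this set and have the same support function, so it would equal this set. That contradicts Corollary 4.6. □

In particular, no fixed level of the hierarchy of [13] for mixtures of rank-one projective measurements is exact in dimension four or more.

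### 5.3 Projectively Simulable Measurements

By [14, Fact 1], $\mathrm{SP}(n,k)$ is the set of $k$-outcome measurements on $\mathbb C^n$ that can be simulated by projective measurements and classical processing. It has a semidefinite description when $n\le3$ or $k\le2$ [14].

**Theorem 5.3** *The set $\mathrm{SP}(n,k)$ is not a shadow if $n\ge4$ and $k\ge4$, or if $n\ge5$ and $k\ge3$.*

**Proof.** Proposition 4.2 covers $(n,k)=(4,4)$ and $(5,3)$. The section $V_{k+1}=0$ of $\mathrm{SP}(n,k+1)$ is a copy of $\mathrm{SP}(n,k)$. As in Lemma 2.1, so is the section $e^*V_1e=1$ of $\mathrm{SP}(n+1,k)$. The remaining cases follow by induction. □

## 6 Summary and Open Questions

The generalized Jacobian of the eigenvalue map is given by the matrix inequalities (3) up to multiplicity three. From multiplicity four on, it has no semidefinite representation at all, although its plenary hull is still given by (3). The same threshold holds for transversal inverse eigenvalue problems.

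Three questions are left open. First, we have not decided the patterns $(1,1,m)$ with $2\le m\le5$. They correspond to selecting exactly two eigenvalues from a multiple eigenvalue of multiplicity four to seven. The complex pattern $(1,1,2)$ also underlies $\mathrm{SP}(4,3)$, the only case covered neither by [14] nor by Theorem 5.3. Second, without transversality $\partial F(c)$ can be smaller than $\operatorname{conv}\partial_QF(c)$, and we do not know the least order of an affine inverse eigenvalue problem whose Clarke Jacobian is not a shadow. Theorem 5.1 shows that it is at most ten. Third, our obstruction is qualitative. It would be useful to know how large a semidefinite program must be to approximate $\mathcal C(1,1,1,1)$ to a given accuracy.
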